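# How Small Can a Private State Be? Sharp Compression Limits in Dec-POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A single agent can replace its history by a belief. The dimension of the belief does not depend on the history, the same belief serves every reward, and it is updated recursively. Work on approximate private states seeks a similar object for Decentralized Partially Observable Markov Decision Processes (Dec-POMDPs), but does not say whether small states exist. We determine which of these properties a team can keep.

Consider $N\ge2$ agents with $k$ actions each, and let $d=|\mathcal S|(k^N-1)$. Every discounted Dec-POMDP has private states of $O(\epsilon^{-(d-1)/2})$ bits that lose at most $\epsilon$ for every reward, whatever the observation spaces and the discount factor. We prove a matching lower bound. The required number of *bits* is therefore polynomial in $1/\epsilon$, exponential in the number of states, and doubly exponential in the number of agents. When the state is uncontrolled and its total correlation with the histories is at most $I$, the bound becomes $O(I\epsilon^{-2}\log k)$, which is tight in $I$ and $\epsilon$.

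Recursive updates cannot be kept. With fixed alphabets, an uncontrolled state and one binary decision per agent at time $T$, a recursive state can require $\Omega(T)$ bits. This happens even when published prediction conditions certify a state of constant size with zero error.

## 1 INTRODUCTION

The common information approach turns a Dec-POMDP into a centralized problem for a coordinator (Nayyar et al., 2013). The coordinator's actions are prescriptions, which map private histories to actions. Private histories grow with time, so the approach is practical only if they can be compressed. Tavafoghi et al. (2018) proposed conditions for exact compression. Kao and Subramanian (2021) proposed approximate conditions that can serve as training losses in multi-agent reinforcement learning. Both ask the compressed states to predict certain quantities as well as the histories do.

These proposals leave a prior question open. Does a team have small private states at all, and how small can they be? For one agent the belief settles the matter. In a team, a history is also a means of correlating one's action with the actions of others, in a way that depends on the hidden state. Different rewards call for different correlations, and a private state has to support all of them.

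In this paper, we find the worst-case size of a private state that is chosen before the reward. One construction always works: fix a library of joint policies, and let each agent store the action that each of them recommends (Proposition 2). Our first main result is that no encoder improves on its exponent (Theorem 4). Already for two agents, two states and two actions, the optimal size is $\Theta(\epsilon^{-5/2})$ bits. A single agent facing the same uncontrolled state needs $O(\log(1/\epsilon))$ bits. The difference comes from correlation between the histories, and Theorem 3 quantifies this.

Our second main result concerns recursive states, such as the hidden state of a recurrent network. For these, no bound independent of the horizon exists, even for one known reward (Theorem 5). The example involves neither control nor signaling. It also shows that the prediction conditions above do not guarantee near-optimal control.

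**Related Work.** For a single agent, approximate information states come with optimality gaps (Subramanian et al., 2022). For several agents, Mao et al. (2020) study embeddings of histories, and Tang et al. (2024) give conditions under which compression preserves equilibria. Sang and Maheshwari (2026) analyze truncated histories, and Sinha et al. (2026) optimize policies with a given memory size. To our knowledge, the optimal size of a reward-independent private state was not known.

It is known that correlation which changes nobody's beliefs can change the value of a team (Lehrer et al., 2010). Gensbittel et al. (2022) compare information structures through their values in zero-sum games. Ghazi et al. (2018) prove dimension reduction for agents who observe many samples of one fixed source. Feige and Shamir (1992) make two provers store a tape for a finite-state verifier, by an interaction in which they return its contents. In Theorem 5 the environment receives only one final bit from each agent.

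Several of our tools are borrowed. Proposition 2 is the coverage-set idea of multi-objective planning (Roijers et al., 2013), combined with a theorem on polytopes. The upper bound in Theorem 3 is an entropy increment in the manner of Tao (2006). The proof of Theorem 4 uses a dictatorship test (Håstad, 2001) and a stability argument of Friedgut et al. (2002). Its new feature is a test that stays exactly rigid when arbitrarily many coordinates have different laws. Theorem 5 uses the expanders of Kassabov (2007). It was suggested by the discontinuity of products of group actions found by Bernshteyn (2019).

## 2 PRELIMINARIES

**Notation.** Superscripts index agents, with $0$ reserved for common information. We write $[k]=\{1,\dots,k\}$. The symbol $\log$ denotes the binary logarithm, and $\operatorname{Ent}$ denotes entropy in nats. The published results that we use are stated in Appendix A.

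### 2.1 Dec-POMDP Model

There are $N\ge2$ agents, each with action set $[k]$, where $k\ge2$. The state space $\mathcal S$ is finite, with $|\mathcal S|\ge2$. Put
$$\mathcal A=[k]^N,\qquad d=|\mathcal S|\,(k^N-1).$$

At time $t$, an observation $(O_t^0,O_t^1,\dots,O_t^N)$ is drawn from a finite set, with a law depending on $S_t$. Everyone sees $O_t^0$, and only agent $n$ sees $O_t^n$. Let $H_t^n=O_{1:t}^n$ for $0\le n\le N$. A policy $g$ chooses $A_t^n=g_t^n(H_t^0,H_t^n)$. The next state is drawn with a law depending on $(S_t,A_t)$.

The kernels may depend on $t$, and the model is *stationary* if they do not. It is *passive* if the transitions do not depend on the actions.

A reward is a function $r:\mathcal S\times\mathcal A\to[0,1]$. It is not an additional observation, although any fixed feedback signal can be included in $O_t^0$. Given weights $\lambda_t\ge0$ with sum one, let
$$J_r(g)=\sum_t\lambda_t\,\mathbb E\,[r(S_t,A_t)\mid g],\qquad J_r^*=\max_g J_r(g).$$
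This covers average and terminal rewards over a horizon $T$. It also covers discounting, where $\lambda_t=(1-\beta)\beta^{t-1}$. Randomized policies do not increase $J_r^*$.

### 2.2 Private States

**Definition 1:** *A $B$-bit private state is a family $Z_t^n=\vartheta_t^n(H_t^0,H_t^n)$ in which each variable takes at most $2^B$ values. A policy is $Z$-based if $A_t^n$ is a function of $(H_t^0,Z_t^n)$. The state is*

- *$\epsilon$-sufficient if, for every reward $r$, some $Z$-based policy $g$ has $J_r(g)\ge J_r^*-\epsilon$;*
- *recursive if $Z_t^n$ is a function of $(Z_{t-1}^n,O_t^n,H_t^0)$.*

The coordinator keeps the whole common history, so only private compression is measured. The encoders may depend on the model, but not on the reward. For this reason they do not read past actions or prescriptions, through which the reward could be announced to them. The restriction is vacuous when $T=1$. It also has no effect on Theorem 5, where the encoders may be designed together with the policy.

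### 2.3 Prediction based Conditions

An approximate sufficient private state (ASPS) of Kao and Subramanian (2021) is a recursive state with the following property. Given the common history and the joint action, the tuple $Z_t^{1:N}$ predicts the expected reward and the next joint observation about as well as $H_t^{1:N}$ does. We call it *exact* if both errors vanish. In particular, if the current joint observation determines $S_t$, then $Z_t^n=O_t^n$ is an exact ASPS.

## 3 LIMITS OF PRIVATE STATE COMPRESSION

### 3.1 Compressing with a Policy Library

Given policies $g^{(1)},\dots,g^{(m)}$, agent $n$ can use the state
$$Z_t^n=\big(g_t^{(i),n}(H_t^0,H_t^n)\big)_{i\in[m]}.\tag{1}$$
It has $m\log k$ bits, and every policy in the library is $Z$-based. A suitable library gives the following bound, proved in Appendix C.

**Proposition 2:** *There is an absolute constant $C$ such that, for $0<\epsilon<1/2$, every model has an $\epsilon$-sufficient private state with at most*
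$$(C/\epsilon)^{(d'-1)/2}\log k$$
*bits, where $d'=d+|\mathcal S|-1$. One can take $d'=d$ if the model is passive, or if it is stationary and discounted.*

The bound involves neither the horizon nor the observation spaces.

### 3.2 Compressing Weakly Correlated Histories

A much shorter library suffices when the histories are weakly correlated, because the agents can combine its entries. In a passive model, define the total correlation
$$\operatorname{TC}_t(Z)=\operatorname{Ent}(S_t\mid H_t^0)+\sum_{n=1}^N\operatorname{Ent}(Z_t^n\mid H_t^0)-\operatorname{Ent}(S_t,Z_t^{1:N}\mid H_t^0).$$
Write $\operatorname{TC}_t(H)$ for its value without compression.

> **Algorithm 1: Greedy Construction of a Private State at Time $t$**
>
> Start with constant $Z_t^1,\dots,Z_t^N$.
>
> While some reward has an optimality gap above $\epsilon$ at time $t$, take an optimal uncompressed decision rule for it, and append agent $n$'s action under that rule to $Z_t^n$, for every $n$.

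**Theorem 3:** *Suppose a passive model has $\operatorname{TC}_t(H)\le I$ for all $t$. Then Algorithm 1 gives an $\epsilon$-sufficient private state with at most $I\log k/(2\epsilon^2)$ bits. Conversely, for all $I>0$ and $\epsilon\le1/4$, some such model with $N=k=2$ requires at least $\frac16\lfloor I/(16\epsilon^2)\rfloor$ bits.*

The proof is in Appendix C.

### 3.3 Main Results

Without a bound on correlation, the exponent in Proposition 2 is optimal.

**Theorem 4:** *There is an absolute constant $c_0$ with the following property. Let $c=(Nk)^{-c_0}$ and $0<\epsilon\le c$. There is a stationary passive model with the given $\mathcal S,N,k$ in which, for any weights $\lambda$, every $\epsilon$-sufficient private state has at least $(c/\epsilon)^{(d-1)/2}$ bits. This holds even if only one agent compresses its history.*

*Consequently, let $B^*(\epsilon)$ be the number of bits needed in the worst case, either over passive models or over all stationary models with a given discount factor. Then*
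$$\Big(\frac c\epsilon\Big)^{(d-1)/2}\ \le\ B^*(\epsilon)\ \le\ \Big(\frac C\epsilon\Big)^{(d-1)/2}\log k.\tag{2}$$

The constant $c$ does not depend on $|\mathcal S|$. At accuracy $\epsilon=c/4$, which is inverse polynomial in $Nk$, each agent needs $2^{d-1}$ bits. With two states and two actions, this is $2^{2^{N+1}-3}$ bits. A single agent in a passive model can round its belief to $O(|\mathcal S|\log(1/\epsilon))$ bits.

The state (1) is recomputed from the history at every step. The next theorem shows that this cannot be avoided.

**Theorem 5:** *For every $\zeta>0$ there is a constant $L$ with the following property. For every even $T\ge L$, there is a passive two-agent model with binary actions, at most $L$ states, at most $L$ observations per agent, and a terminal reward at time $T$, such that:*

1. *the current joint observation determines the current state;*
2. *the optimal value is at least $3/4-\zeta$;*
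3. *if agent 1 acts on a recursive state of at most $3T/2-L$ bits, the value is at most $1/2+\zeta$, even if agent 2 keeps its entire history.*

Constant actions earn $1/2$ in this model. A recursive state below the threshold therefore gains almost nothing from the observations.

### 3.4 Comparisons to Existing Schemes

**Relation to Kao and Subramanian (2021).** Theorem 4 of their arXiv version asserts that an exact ASPS has zero optimality gap. In the model of our Theorem 5, the current observations form an exact ASPS, and their gap is at least $1/4-2\zeta$ for large $T$. Adding a public clock makes the model stationary. Observing the terminal reward changes nothing. The example thus lies within their setting, and their Theorems 4 and 7 do not hold as stated.

The proof of their Lemma 14 uses optimality of the coordinator's continuation policy conditionally on the private histories. That policy is optimal only on average over them. Our example also shows that stronger conditions cannot restore the intended size, since no small recursive state works. Their result on compressing common states is not affected.

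**Relation to Tavafoghi et al. (2018).** In the same model, each agent's history is independent of the hidden bit that determines the reward, and there is no informative common observation. A constant state therefore satisfies conditions (SPI1)–(SPI4), as listed by Kao and Subramanian. It earns $1/2$. In that form, these conditions also fail to ensure team optimality.

## 4 OPTIMALITY GAP ANALYSIS

We prove the two main theorems here. The proofs of three lemmas are deferred to Appendix B.

### 4.1 A Model with Many Recommendations

We first construct a problem with one time step. Each agent receives a long list of recommended actions. Following the $j$-th recommendation is good for the $j$-th reward, and we will show that the other recommendations cannot be combined to replace it.

In Sections 4.1 and 4.2 and Appendix B, $O(\cdot)$ hides factors bounded by a fixed polynomial in $Nk$. These factors do not depend on $|\mathcal S|$, on the length $m$ of the list, or on the parameters
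$$\rho=(Nk)^{-c_1},\qquad \eta=(Nk)^{-c_2},\qquad \tau=(Nk)^{-c_3}.$$
The absolute constants $c_1,c_2,c_3$ are chosen sufficiently large, in that order. Put
$$\nu=\binom N2,\qquad\theta=\frac{\rho}{k\nu},\qquad\kappa=\frac\eta\theta.$$

**Rewards.** Split $\mathcal S$ into two nonempty parts, and let $\sigma(s)=\pm1$ indicate the part. Let $\mu$ give each part mass $1/2$, spread uniformly. Then $\mu(s)\ge1/(2|\mathcal S|)$. For functions on $\mathcal S\times\mathcal A$, use the inner product of $L^2(\mu\times\text{uniform})$. Define
$$r_0(s,a)=\frac{\sigma(s)}{\nu}\sum_{n<l}\Big(\mathbf 1\{a^n=a^l\}-\frac1k\Big).$$
The summands are orthogonal, so $\rho\|r_0\|^2=\theta(1-1/k)$. The space
$$\mathcal V=\Big\{v:\ \sum_av(s,a)=0\text{ for all }s,\quad\langle v,r_0\rangle=0\Big\}$$
has dimension $d-1$. For a permutation $\pi$ of $[k]$, write $v^\pi(s,a)=v(s,\pi^{-1}a^1,\dots,\pi^{-1}a^N)$. This isometry fixes $r_0$ and preserves $\mathcal V$.

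Given $v_1,\dots,v_m\in\mathcal V$ with $\|v_j\|_\infty\le1$, put
$$r_j=r_0+\tau v_j,\qquad w_j=v_j-\frac{\tau\|v_j\|^2}{2\|r_0\|^2}\,r_0.$$
Then $|r_j|\le2$ and $\|w_j\|_\infty=O(1)$. We write $J_j$ for the expectation of $r_j$, and rescale the rewards to $[0,1]$ at the end.

**Observations.** Draw $S\sim\mu$ and independent Bernoulli$(\eta)$ variables $\iota^1,\dots,\iota^N$. Let $U^n=S$ if $\iota^n=1$, and $U^n=\bot$ otherwise. Let $w_j^n(s,a^n)$ be the average of $w_j(s,a)$ over the actions of the other agents.

Given $(S,U)$, draw $X_1,\dots,X_m\in\mathcal A$ independently. The density of $X_j$ with respect to the uniform law is
$$1+\rho r_0(S,a)+\tau w_j(S,a)+\tau\sum_n\Big(\frac{\iota^n}{\eta}-1\Big)w_j^n(S,a^n).\tag{3}$$
This function has mean one, and it is positive by the choice of parameters. Agent $n$ observes $(U^n,X^n)$, where $X^n=(X_1^n,\dots,X_m^n)$. There is no common observation.

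The marginal density of $X_j^n$ is $1+\tau(\iota^n/\eta)w_j^n(S,a^n)$. Hence:

**(M)** Given $(S,U)$, the law of $X^n$ depends only on $U^n$. It is uniform on $[k]^m$ when $U^n=\bot$.

Let $(i,\pi)$ denote the policy in which every agent $n$ plays $\pi(X_i^n)$. Averaging (3) over $U$ shows that $(S,A)$ then has density $1+\rho r_0+\tau w_i^\pi$. Therefore
$$J_j(i,\pi)=\theta\Big(1-\frac1k\Big)+\frac{\tau^2}{2}\Big(\|v_j\|^2-\|v_j-v_i^\pi\|^2\Big).\tag{4}$$

### 4.2 Proof of Theorem 4

Equation (4) compares only policies that follow one recommendation. The key proposition extends the comparison to all policies.

**Proposition 6:** *Suppose $\|v_j-v_i^\pi\|>\Delta$ for all $i\ne j$ and all $\pi$. Let $g$ be a policy whose value for $r_j$ is within $\min\{\tau,\tau^2\Delta^2/2\}$ of the optimum. Then there is a permutation $\pi$ such that, for every $n$,*
$$\mathbb P\big(A^n\ne\pi(X_j^n)\mid U^n=\bot\big)=O(\kappa).$$

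We need three lemmas. A function $f$ on the uniform space $[k]^m$ has an orthogonal decomposition $f=\sum_{E\subseteq[m]}f_E$. Here $f_E$ depends only on the coordinates in $E$, and has mean zero in each of them. Put $f^{(h)}=\sum_{|E|=h}f_E$. The first lemma shows that the perturbations in (3) do not accumulate along the list.

**Lemma 7:** *For $n\ne l$, $s\in\mathcal S$ and $f,f':[k]^m\to\mathbb R$,*
$$\mathbb E\big[f(X^n)f'(X^l)\mid S=s,\ U^n=U^l=\bot\big]=\sum_{h\ge0}(\theta\sigma(s))^h\langle f^{(h)},f'^{(h)}\rangle+O(\tau)\|f\|\|f'\|.$$
*The same holds after also conditioning on the other entries of $U$.*

The second lemma says that a good policy nearly follows some recommendation.

**Lemma 8:** *If $J_j(g)\ge\theta(1-1/k)-\tau$, there are $i$ and $\pi$ such that $\mathbb P(A^n\ne\pi(X_i^n)\mid U^n=\bot)=O(\kappa)$ for every $n$.*

This alone is not enough, because the differences in (4) can be much smaller than $\kappa$. The third lemma shows that the remaining deviations gain nothing.

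**Lemma 9:** *If $g,i,\pi$ satisfy the conclusion of Lemma 8, then $J_j(g)\le J_j(i,\pi)$.*

**Proof of Proposition 6:** The optimum is at least $J_j(j,\mathrm{id})\ge\theta(1-1/k)$, so Lemma 8 supplies $i$ and $\pi$. If $i\ne j$, then Lemma 9 and (4) give
$$J_j(g)\le J_j(i,\pi)<J_j(j,\mathrm{id})-\tau^2\Delta^2/2.$$
This contradicts the assumption on $g$. Hence $i=j$. ∎

**Proof of Theorem 4:** Choose $c_0$ so that $c\le\tau^2/(324k^2)$. Let $\Delta=4\sqrt\epsilon/\tau$. Then $\tau^2\Delta^2/2=8\epsilon\le\tau$.

*Choosing the rewards.* Take a maximal family $v_1,\dots,v_m$ in $\mathcal V\cap[-1,1]^{\mathcal S\times\mathcal A}$ with the separation required in Proposition 6. The balls of radius $\Delta$ around the points $v_j^\pi$ cover this section of the cube.

Put $M=|\mathcal S|k^N$ and $D=d-1$. Since $|\mathcal S|\le M/4$ and $M\ge8$, we have $D\ge M/2$. By (A2), the section has Euclidean volume at least $2^D$. Each covering ball lies in a Euclidean ball of radius $\Delta\sqrt{2M}$, whose volume is at most
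$$\Big(\Delta\sqrt{2M}\sqrt{2\pi e/D}\Big)^D\le(9\Delta)^D.$$
It follows that
$$m\ge\frac1{k!}\Big(\frac2{9\Delta}\Big)^D=\frac1{k!}\Big(\frac{\tau^2}{324\,\epsilon}\Big)^{D/2}.\tag{5}$$

*Reducing to one step.* At every time, draw an independent copy of the state and observations of Section 4.1. This model is stationary and passive. Let $Z$ be $\epsilon$-sufficient. For each $j$, fix a $Z$-based policy that is $\epsilon$-optimal for the reward $(r_j+2)/4$.

Fix a time $t$ and all observations before $t$. Each of these policies then becomes a one-step policy, with a nonnegative shortfall from the one-step optimum for $r_j$. For each $j$, the shortfall has mean at most $4\epsilon$ over $t\sim\lambda$ and the past. The law of the past does not depend on $j$. So there is a time and a past at which the shortfall, averaged over $j$, is at most $4\epsilon$. There, at least $m/2$ indices have shortfall at most $8\epsilon$.

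*Counting bits.* Keep this time and past, fix any agent $n$, and condition on $U^n=\bot$. By Proposition 6, each of at least $m/2$ coordinates $X_j^n$ can be recovered from $Z_t^n$ with error probability $O(\kappa)$. By Fano's inequality, each has at least half a bit of mutual information with $Z_t^n$. The coordinates are independent by (M), so $Z_t^n$ has at least $m/4$ bits.

Finally, $4\,k!\le k^{k+2}\le k^D$, so (5) gives $m/4\ge(c/\epsilon)^{D/2}$. The upper bound in (2) is Proposition 2. ∎

### 4.3 Proof of Theorem 5

The agents will have to test whether two hidden linear maps are equal. An inner product between the two halves of the history does this. Expansion will show that essentially nothing else does.

**Local linear maps.** Let $\delta=\zeta/2$, $m=T/2$ and $b=3m$. View $V=(\mathbb F_2^m)^3$ as the space of sequences of $m$ blocks of three bits.

The group $\Gamma=\mathrm{EL}_3(\mathbb Z\langle u,v\rangle)$ is generated by the elementary matrices with off-diagonal entry $\pm1$, $\pm u$ or $\pm v$. Send $u$ to the nilpotent shift on $\mathbb F_2^m$, and $v$ to its transpose. These two matrices generate the full matrix ring: $1-uv$ becomes a corner matrix unit, and shifts move it to every position. The image of $\Gamma$ thus contains every elementary transvection between different copies of $\mathbb F_2^m$. Commutators give the remaining ones, so the image is $\mathrm{GL}(V)$.

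Let $w$ be a uniform word of length $\ell$ in these generators and the identity, and let $M_w$ be its image. By (A4), we can fix $\ell$, depending only on $\delta$, with the following property. In every unitary representation of $\Gamma$, the average over $w$ is within $\delta$ of the projection onto invariant vectors.

The image of each generator is an involution that couples only adjacent blocks. Hence block $t$ of $M_wx$, and of $M_w^{-\top}x$, depends only on the blocks of $x$ within distance $\ell$ of $t$.

**The model.** Draw a fair bit $e$ and a word $w$. Let $w'=w$ if $e=0$, and let $w'$ be an independent word if $e=1$. Draw $x,x'\in V$ uniformly and independently. One block at a time,

- agent 1 observes $x$ and then $x'$;
- agent 2 observes $M_wx$ and then $M_{w'}^{-\top}x'$.

The state consists of $(e,w,w')$ and the $2\ell+1$ blocks of $(x,x')$ around the current position, padded with zeros at the ends. It is a Markov chain with time-dependent kernels, and its number of values depends only on $\ell$. The actions are $\pm1$. The terminal reward is $\mathbf 1\{A_T^1A_T^2=(-1)^e\}$.

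To obtain part 1, fix a prime $q\ge\max\{|\mathcal S|,\delta^{-2}\}$ and identify the states with elements of $\mathbb F_q$. At each step, also give agent $n$ a fresh share $(\mathsf a^n,\mathsf b^n)\in\mathbb F_q^2$. The two shares are uniform subject to
$$\mathsf a^1+\mathsf a^2+\mathsf b^1\mathsf b^2=S_t.$$
Together they determine $S_t$.

**The shares are almost useless.** Given $S_t$, each share is uniform. Their joint density is
$$\sum_\omega\omega(\mathsf a^1+\mathsf a^2+\mathsf b^1\mathsf b^2-S_t),$$
where $\omega$ ranges over the additive characters. Each nontrivial term defines an operator of norm $q^{-1/2}$, and different terms have orthogonal supports and ranges. The maximal correlation of the shares is therefore $q^{-1/2}\le\delta$. By (A5), the same bound holds for the two sequences of shares, given the path of the state.

Let $f,f':V\times V\to[-1,1]$ be the two final actions, each averaged over the agent's own shares. Given the path, the mean of $A_T^1A_T^2$ is within $\delta$ of $f(x,x')f'(M_wx,M_{w'}^{-\top}x')$.

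**Only the inner product matters.** On $L^2(V\times V)$, define
$$(K_if')(x,x')=\mathbb E\big[f'(M_wx,M_{w'}^{-\top}x')\mid e=i\big],$$
where the expectation is over the words. The value of the policy is within $\delta/2$ of $\frac12+\frac14\langle f,(K_0-K_1)f'\rangle$.

The operator $K_1$ is a tensor product of two averages. It is within $2\delta$ of the projection $\Pi_1$ onto functions that depend only on whether $x=0$ and whether $x'=0$. This projection has rank four.

The operator $K_0$ is within $\delta$ of the projection $\Pi_0$ onto functions invariant under $(x,x')\mapsto(Mx,M^{-\top}x')$ for all $M\in\mathrm{GL}(V)$. This action has five orbits. Three have a zero component. The pairs of nonzero vectors form two more, according to the value of $x\cdot x'$, as one sees by choosing a basis adapted to $x$ and the kernel of $x'$.

Thus $\Pi_0-\Pi_1$ is the projection onto the single vector
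$$\psi=\chi-\Pi_1\chi,\qquad\chi(x,x')=(-1)^{x\cdot x'}.$$
The function $\chi$ has mean $-1/(2^b-1)$ on pairs of nonzero vectors, and the other pairs have probability at most $2^{1-b}$. So $\|\Pi_1\chi\|^2\le2^{2-b}$ and $\|\psi\|^2\ge1-2^{2-b}$. Every policy therefore has a value $J$ satisfying
$$\Big|J-\frac12-\frac{\langle f,\psi\rangle\langle f',\psi\rangle}{4\|\psi\|^2}\Big|\le\frac{5\delta}4.\tag{6}$$
Taking $f=f'=\chi$ proves part 2 when $L$ is large.

**Recursive states cannot compute it.** Suppose agent 1 has a recursive state of $B$ bits. Once its shares are fixed, its final action has the form $F(z(x),x')$, where $z(x)$ is its state at time $m$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\big|\mathbb E\,F(z(x),x')\chi(x,x')\big|\le\sum_{z_0}\mathbb E_{x'}\big|\mathbb E_x\mathbf 1\{z(x)=z_0\}\chi(x,x')\big|\le\sum_{z_0}\sqrt{2^{-b}\,\mathbb P(z=z_0)}\le2^{(B-b)/2}.$$
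Averaging over the shares yields $|\langle f,\psi\rangle|\le2^{(B-b)/2}+2^{1-b/2}$. Also $|\langle f',\psi\rangle|\le\|\psi\|$. If $B\le b-L$ and $L$ is large, then (6) gives $J\le1/2+\zeta$. Enlarge $L$, if necessary, to bound the alphabets. ∎

## 5 CONCLUSION

Every Dec-POMDP has approximate private states whose size depends on neither the horizon nor the observation spaces. For discounted and for passive models, their optimal worst-case size is $\Theta(\epsilon^{-(d-1)/2})$ bits, and a list of recommended actions attains it. Such states cannot in general be updated recursively, and exact prediction of rewards and observations does not certify them. Algorithm 1 suggests a different training target: each agent's own actions under good team policies for several rewards.

Some questions remain. For controlled models with a finite horizon, our upper and lower exponents differ by $(|\mathcal S|-1)/2$. The lower bound in Theorem 4 uses large observation spaces, and we have not addressed the cost of finding a library. It would also be useful to extend Theorem 3 to controlled models.

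## References

- A. Bernshteyn. Multiplication of weak equivalence classes may be discontinuous. *Transactions of the AMS*, 2019.
- M. Ershov and A. Jaikin-Zapirain. Property (T) for noncommutative universal lattices. *Inventiones Mathematicae*, 179, 2010.
- U. Feige and A. Shamir. Multi-oracle interactive protocols with constant space verifiers. *Journal of Computer and System Sciences*, 44, 1992.
- E. Friedgut, G. Kalai, and A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Advances in Applied Mathematics*, 29, 2002.
- F. Gensbittel, M. Pęski, and J. Renault. Value-based distance between information structures. *Theoretical Economics*, 17, 2022.
- B. Ghazi, P. Kamath, and P. Raghavendra. Dimension reduction for polynomials over Gaussian space and applications. *Computational Complexity Conference*, 2018.
- J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48, 2001.
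- H. Kao and V. Subramanian. Common information based approximate state representations in multi-agent reinforcement learning. arXiv:2110.12603, 2021.
- M. Kassabov. Universal lattices and unbounded rank expanders. *Inventiones Mathematicae*, 170, 2007.
- E. Lehrer, D. Rosenberg, and E. Shmaya. Signaling and mediation in games with common interests. *Games and Economic Behavior*, 68, 2010.
- W. Mao, K. Zhang, E. Miehling, and T. Başar. Information state embedding in partially observable cooperative multi-agent reinforcement learning. arXiv:2004.01098, 2020.
- M. Naszódi, F. Nazarov, and D. Ryabogin. Fine approximation of convex bodies by polytopes. *American Journal of Mathematics*, 142, 2020.
- A. Nayyar, A. Mahajan, and D. Teneketzis. Decentralized stochastic control with partial history sharing: a common information approach. *IEEE Transactions on Automatic Control*, 58, 2013.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
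- D. Roijers, P. Vamplew, S. Whiteson, and R. Dazeley. A survey of multi-objective sequential decision-making. *Journal of Artificial Intelligence Research*, 48, 2013.
- L. Sang and C. Maheshwari. Nash approximation gap in truncated infinite-horizon partially observable Markov games. arXiv:2604.05131, 2026.
- A. Sinha, M. Geist, and A. Mahajan. Risk-seeking conservative policy iteration with agent-state based policies for Dec-POMDPs with guaranteed convergence. arXiv:2604.09495, 2026.
- J. Subramanian, A. Sinha, R. Seraj, and A. Mahajan. Approximate information state for approximate planning and reinforcement learning in partially observed systems. *Journal of Machine Learning Research*, 23, 2022.
- D. Tang, V. Subramanian, and D. Teneketzis. Information compression in dynamic games. arXiv:2407.12318, 2024.
- T. Tao. Szemerédi's regularity lemma revisited. *Contributions to Discrete Mathematics*, 1, 2006.
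- H. Tavafoghi, Y. Ouyang, and D. Teneketzis. A unified approach to dynamic decision problems with asymmetric information, Part I: non-strategic agents. arXiv:1812.01130, 2018.
- J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific Journal of Mathematics*, 83, 1979.
- H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 1975.

## A Supplementary Details

Besides the inequalities of Fano and Pinsker, we use the following published results.

**(A1)** (Naszódi et al., 2020.) Let $K\subset\mathbb R^D$ be a convex body with centroid at the origin, and let $0<\epsilon<1/2$. There is a polytope $P$ with at most $C_1^D\epsilon^{-(D-1)/2}$ vertices such that $(1-\epsilon)K\subseteq P\subseteq K$. The constant $C_1$ is absolute.

**(A2)** (Vaaler, 1979.) The intersection of $[-1,1]^M$ with a $D$-dimensional linear subspace has $D$-dimensional volume at least $2^D$.

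**(A3)** (O'Donnell, 2014, Chapter 10.) If $f$ on the uniform space $[k]^m$ has $f^{(h)}=0$ for $h>2$, then $\|f\|_4\le k^{C_2}\|f\|_2$ and $\|f\|_2\le k^{C_2}\|f\|_1$. The constant $C_2$ is absolute.

**(A4)** (Ershov and Jaikin-Zapirain, 2010.) For a finitely generated associative ring $R$ with unit, the group $\mathrm{EL}_3(R)$ generated by elementary matrices has property (T). We use its standard spectral form. Fix a finite symmetric generating set containing the identity. There is $\alpha<1$ such that, in every unitary representation, the average over this set has norm at most $\alpha$ on the orthogonal complement of the invariant vectors.

**(A5)** (Witsenhausen, 1975.) For independent pairs $(X_t,Y_t)$, the maximal correlation of the sequences $(X_t)$ and $(Y_t)$ equals the largest maximal correlation of a single pair.

## B Omitted Analysis in Section 4.2

**Proof of Lemma 7:** Condition on $S=s$ and on $U$, with $U^n=U^l=\bot$. The pairs $(X_j^n,X_j^l)$ are independent. By (3), each has uniform marginals and density
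$$1+\theta\sigma(s)\big(k\mathbf 1\{x=y\}-1\big)+O(\tau).$$
Its conditional expectation operator fixes constants and preserves the functions of mean zero. Let $T_j$ be its restriction to the latter. Then $\|T_j-\theta\sigma(s)\,\mathrm{Id}\|=O(\tau)$, and so $\|T_j\|\le2\theta\le1/2$.

The expectation in the lemma equals $\sum_E\langle f_E,(\bigotimes_{j\in E}T_j)f'_E\rangle$. Replacing one factor at a time gives
$$\Big\|\bigotimes_{j\in E}T_j-(\theta\sigma(s))^{|E|}\mathrm{Id}\Big\|\le|E|\,2^{-(|E|-1)}\,O(\tau)=O(\tau).$$
Finally, $\sum_E\|f_E\|\|f'_E\|\le\|f\|\|f'\|$. ∎

**Proof of Lemma 8:** Let $f_{n,a}(x)$ be the indicator that agent $n$ plays $a\in[k]$ after observing $(\bot,x)$. Write $f_n=(f_{n,a})_a$, and sum inner products over $a$. Then $\|f_n\|^2=1$.

Replacing $r_j$ by $r_0$ changes the value by at most $\tau$. Conditioning on $U=(\bot,\dots,\bot)$ changes it by $O(\eta)$, and leaves the law of $S$ unchanged. Since $\mathbb E\sigma(S)=0$, Lemma 7 gives
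$$\frac1\nu\sum_{n<l}\Phi_{nl}\ge\theta\Big(1-\frac1k\Big)-O(\eta),\qquad\Phi_{nl}=\sum_{h\text{ odd}}\theta^h\langle f_n^{(h)},f_l^{(h)}\rangle.\tag{7}$$

Put $\alpha_n=\sum_a(\mathbb Ef_{n,a}-1/k)^2$ and $\gamma_n=\sum_{h\ge2}\|f_n^{(h)}\|^2$. Then $\|f_n^{(1)}\|^2=1-1/k-\alpha_n-\gamma_n$. The terms with $h\ge3$ contribute at most $\theta^3(\gamma_n+\gamma_l)/2$ to $\Phi_{nl}$. Hence
$$\frac{\Phi_{nl}}\theta\le1-\frac1k-\frac12\Big(\alpha_n+\alpha_l+(1-\theta^2)(\gamma_n+\gamma_l)+\|f_n^{(1)}-f_l^{(1)}\|^2\Big).$$
Comparison with (7) shows that all of $\alpha_n$, $\gamma_n$ and $\|f_n^{(1)}-f_l^{(1)}\|^2$ are $O(\kappa)$. In particular $\|f_n-f_1\|^2=O(\kappa)$, so it suffices to treat agent 1.

Fix $a$, let $f=f_{1,a}$, and write $f^{(1)}=\sum_i\varphi_i(x_i)$. The function $F=1/k+f^{(1)}$ satisfies $\|F-f\|^2=O(\kappa)$. Since $f^2=f$,
$$\|F^2-F\|_1=\|(F-f)(F+f-1)\|_1=O(\sqrt\kappa).$$
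By (A3), $\|F^2-F\|_2=O(\sqrt\kappa)$ as well. The degree-two part of $F^2-F$ is $2\sum_{i<i'}\varphi_i\varphi_{i'}$. Therefore
$$\sum_{i\ne i'}\|\varphi_i\|^2\|\varphi_{i'}\|^2=O(\kappa).$$

Let $W=\sum_i\|\varphi_i\|^2$. Then $W=\operatorname{Var}f-O(\kappa)\ge1/(4k)$. The left side above is at least $W(W-\max_i\|\varphi_i\|^2)$. So one coordinate $i(a)$ carries all but $O(\kappa)$ of $W$.

Thus $f$ is within squared distance $O(\kappa)$ of a function of $x_{i(a)}$. Round that function to $\{0,1\}$. We find that $f$ agrees with an indicator $\mathbf 1\{x_{i(a)}\in G_a\}$ except with probability $O(\kappa)$. Since $\mathbb Ef=1/k+O(\sqrt\kappa)$, the set $G_a$ is a singleton.

For $a\ne a'$, the functions $f_{1,a}$ and $f_{1,a'}$ have disjoint supports. The events $\{x_{i(a)}\in G_a\}$ and $\{x_{i(a')}\in G_{a'}\}$ therefore intersect with probability $O(\kappa)<k^{-2}$. This forces $i(a)=i(a')$ and $G_a\ne G_{a'}$. The common coordinate is $i$, and the singletons define $\pi$. ∎

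**Proof of Lemma 9:** Let $Y^n=\pi(X_i^n)$, $D^n=\{A^n\ne Y^n\}$ and $\delta_n=\mathbb P(D^n)$. Since $\eta\le\kappa$, we have $\delta_n=O(\kappa)$. Pointwise,
$$r_j(S,A)-r_j(S,Y)\le\sum_n\big[r_j(S,A^n,Y^{-n})-r_j(S,Y)\big]+O(1)\sum_{n<l}\mathbf 1_{D^n\cap D^l}.\tag{8}$$
Indeed, equality holds when at most one agent deviates, and otherwise we use $|r_j|\le2$.

*A single deviation loses reward.* Condition on $(S,U,X^n)$, which determines $A^n$ and $Y^n$. By (3), for $l\ne n$ the conditional probability that $Y^l=a$ is
$$\frac1k+\theta\sigma(S)\Big(\mathbf 1\{a=Y^n\}-\frac1k\Big)+O(\tau/\eta).$$
On $D^n$, the $n$-th bracket in (8) therefore has conditional mean
$$-\frac{(N-1)\theta}\nu+O(\tau/\eta)=-\frac{2\theta}N+O(\tau/\eta)\le-\frac\theta N.$$
The bracket vanishes off $D^n$, so its expectation is at most $-\theta\delta_n/N$.

*Simultaneous deviations are rare.* By (M), $\iota^n$ is independent of agent $l$'s observation. Hence $\mathbb P(\iota^n=1,D^l)=\eta\delta_l$, and symmetrically with $n$ and $l$ exchanged.

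It remains to treat $U^n=U^l=\bot$. Let $f$ and $f'$ be the indicators of the two deviation sets in $[k]^m$. Their means satisfy $p\le2\delta_n$ and $p'\le2\delta_l$. By Hölder's inequality and (A3),
$$\|f^{(1)}\|^2=\langle f,f^{(1)}\rangle\le p^{3/4}\|f^{(1)}\|_4=O(p^{3/4})\,\|f^{(1)}\|.$$
So $\|f^{(1)}\|=O(p^{3/4})$, and likewise for $f'$. Lemma 7 now bounds the conditional probability of $D^n\cap D^l$ by
$$pp'+O\big((pp')^{3/4}\big)+\big(\theta^2+O(\tau)\big)\sqrt{pp'}.$$
Since $p,p',\eta,\tau$ are all $O(\kappa)$, we obtain
$$\mathbb P(D^n\cap D^l)=O(\theta^2+\sqrt\kappa)\,(\delta_n+\delta_l).$$

Taking expectations in (8) gives
$$J_j(g)-J_j(i,\pi)\le\Big(-\frac\theta N+O(\theta^2+\sqrt\kappa)\Big)\sum_n\delta_n.$$
The choice of $c_1$ makes the term $O(\theta^2)$ at most $\theta/(2N)$. The choice of $c_2$ then does the same for $O(\sqrt\kappa)$. ∎

## C Omitted Analysis in Sections 3.1 and 3.2

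**Proof of Proposition 2:** For a policy $g$, let $x_g(s,a)=\sum_t\lambda_t\mathbb P(S_t=s,A_t=a\mid g)$. Then $J_r(g)=\sum_{s,a}r(s,a)x_g(s,a)$. The set of these vectors is compact, being a continuous image of a product of finite sets. Let $K$ be its convex hull.

The vectors are probability distributions, so $\dim K\le|\mathcal S|k^N-1=d+|\mathcal S|-1$. In a passive model the state marginal is fixed, so $\dim K\le d$. In a stationary discounted model, every $x\in K$ satisfies
$$\sum_ax(s',a)=(1-\beta)\mathbb P(S_1=s')+\beta\sum_{s,a}\mathbb P(s'\mid s,a)x(s,a)\qquad(s'\in\mathcal S).$$
These equations are independent, because $\mathrm{Id}-\beta P$ is invertible for every stochastic matrix $P$. Again $\dim K\le d$.

If $K$ is a point, one policy suffices. Otherwise, apply (A1) in the affine hull of $K$, centered at the centroid. Every reward takes values in $[0,1]$ on $K$, so its maximum over the resulting polytope is at least $J_r^*-\epsilon$. By Carathéodory's theorem, each vertex is a mixture of at most $d'+1$ vectors $x_g$. Collect these policies in a library. It has at most
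$$(d'+1)\,C_1^{d'}\epsilon^{-(d'-1)/2}\le(C/\epsilon)^{(d'-1)/2}$$
members, and it contains an $\epsilon$-optimal policy for every reward. Now use (1). ∎

**Proof of Theorem 3:** In a passive model the decisions at different times can be optimized separately. Fix $t$ and omit it from the notation.

Suppose Algorithm 1 appends the actions $A^{1:N}$, giving $Z'^n=(Z^n,A^n)$. Let each agent independently draw $\tilde A^n$ from the conditional law of $A^n$ given $(H^0,Z^n)$. This rule is a mixture of $Z$-based rules, so it loses more than $\epsilon$ for the selected reward. The laws of $(H^0,S,Z,A)$ and $(H^0,S,Z,\tilde A)$ are therefore more than $\epsilon$ apart in total variation. Their relative entropy is
$$\sum_n\operatorname{Ent}(A^n\mid H^0,Z^n)-\operatorname{Ent}(A\mid H^0,S,Z)=\operatorname{TC}(Z')-\operatorname{TC}(Z).$$
By Pinsker's inequality, this exceeds $2\epsilon^2$. The total correlation starts at zero. By data processing, it never exceeds $\operatorname{TC}(H)\le I$. There are thus at most $I/(2\epsilon^2)$ rounds, and each adds $\log k$ bits.

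For the converse, let $T=1$ and $m=\lfloor I/(16\epsilon^2)\rfloor$. We may assume $m\ge1$. Draw independent triples $(S_j,X_j^1,X_j^2)\in\{\pm1\}^3$, for $j\in[m]$, with probabilities $(1+4\epsilon\,sx^1x^2)/8$. The state is $(S_j)_j$, and agent $n$ observes $X^n=(X_j^n)_j$. Relative entropy is at most the $\chi^2$ divergence, so $\operatorname{TC}(H)\le16\epsilon^2m\le I$.

Take actions in $\{\pm1\}$ and the reward $(1+S_jA^1A^2)/2$. Expanding the product density shows that the value of any policy is
$$\frac12+2\epsilon\;\mathbb E[A^1X_j^1]\;\mathbb E[A^2X_j^2].$$
The optimum is $1/2+2\epsilon$. An $\epsilon$-optimal policy must therefore have $|\mathbb E[A^nX_j^n]|\ge1/2$ for both agents. An $\epsilon$-sufficient state then predicts each of the $m$ independent bits $X_j^n$ with error probability at most $1/4$. By Fano's inequality it carries more than $1/6$ of a bit about each, and so it has at least $m/6$ bits. ∎
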